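# The Curvature Cost of Task Interactions in Surrogate Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Task attribution asks how a trained model depends on the set of tasks it was trained on. Kernel surrogate models were introduced because this dependence can involve synergies and XOR-type effects, and they are fitted to the solutions of a regularized convex problem. We ask which interactions such a problem can produce at a given Hessian condition number $\kappa$. We answer this for least squares and for softmax regression, in any dimension, by a condition that is necessary and, up to an additive error, sufficient. The answer links attribution to quantum query complexity. Suppose one task is chosen from each of $n$ pairs, and a test prediction must follow a Boolean function $f$ of these choices with a constant normalized gap. For least squares, the smallest possible $\kappa$ is $\Theta(Q(f)^2)$, where $Q$ is bounded-error quantum query complexity. For softmax regression, it is of the order of the squared positive adversary bound. On unrestricted subsets of $K$ tasks, the two losses separate exponentially: one monotone interaction costs $O(K^2)$ under softmax regression and $2^{\Omega(K)}$ under least squares. Finally, RBF surrogates reach constant error from $K^{O(\sqrt\kappa)}$ sampled subsets, and no fixed kernel improves the order of this exponent under paired sampling.

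## 1 Introduction

A model trained on many tasks can benefit from a combination of tasks that are useless separately. Influence functions (Koh & Liang, 2017) and linear surrogate models (Ilyas et al., 2022; Li et al., 2023) give each task one score, so they miss such effects. Zhang, Duan & Zhang (2026) therefore fit a radial basis function (RBF) surrogate to the map from task subsets to test performance. To avoid retraining, their procedure GradEx labels each subset by solving a ridge-regularized softmax regression on gradient features.

Their analysis takes the strength of the interactions as an assumption, in the form of bounds on derivatives with respect to the task weights. Their experiments point to a more basic quantity: linear surrogates fit better when the Hessian of the *training loss* is regularized. The harmonic analysis of Saunshi et al. (2023) also starts from a given set function. Neither work determines which set functions can occur. We therefore ask: *how much curvature does it take to produce a given task interaction?*

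In this paper, we compare the optimality conditions of training on two different subsets. The comparison yields a one-sided version of the adversary bound from quantum query complexity. Conversely, every solution of the resulting constraints can be turned into a collection of training tasks. This has three consequences.

First, we characterize the real-valued set functions that can be produced at a given condition number (Proposition 3.1). For Boolean interactions among paired tasks, this determines the required condition number up to constant factors, for every function (Proposition 3.3). A synergy among $n$ tasks costs $\Theta(n)$, and an XOR costs $\Theta(n^2)$.

Second, we show that the loss function matters. Least squares can need an exponentially larger condition number than softmax regression, whatever its features and whichever Lipschitz test metric is used (Proposition 3.4).

Third, we determine the order of the exponent in the sample complexity of kernel surrogates (Corollary 3.5). The upper bound needs no assumption on third derivatives, on the dimension, or on the size of any single task's effect.

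## 2 Preliminaries

We first describe the training problem and its normalization, and then recall the adversary bounds.

**Problem setup.** Subsets of $[K]=\{1,\dots,K\}$ are denoted by $s,t$. Let $Z\in\mathbb R^d$ be the displacement from the pretrained weights. Task $k$ has a convex differentiable loss $\ell_k\ge0$. We also allow such a loss $\ell_0$ that is always included, for instance from the target task's own data. For $\lambda>0$, let

$$J_s(Z)=\frac\lambda2\|Z\|^2+\ell_0(Z)+\sum_{k\in s}\ell_k(Z),\qquad Z_s=\arg\min J_s,\qquad V(s)=J_s(Z_s).$$

In a *least-squares instance*, $\ell_k(Z)=\frac12\|X_kZ-y_k\|^2$. In a *softmax instance*, each $\ell_k$ is a sum of cross-entropy losses with logits affine in $Z$. The number of classes may depend on the example. GradEx solves a softmax instance.

**Condition number and response.** An instance comes with positive semidefinite matrices $H_k$ such that

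$$\ell_k(Z+h)\le\ell_k(Z)+\langle\nabla\ell_k(Z),h\rangle+\tfrac12h^\top H_kh\qquad\text{for all }Z,h.$$

For least squares, $H_k=X_k^\top X_k$. For GradEx, one may use the same formula with $X_k$ stacking the projected gradients of the logits. An instance also comes with a test direction $g$, with $\|g\|\le1$, and a radius $D>0$ such that $V([K])\le\lambda D^2/2$. This is the usual radius of regularized risk minimization, and it ensures $\|Z_s\|\le D$ for every $s$.

**Definition 2.1.** The *condition number* and the *response* of an instance are

$$\kappa=1+\frac1\lambda\Big\|\sum_{k=0}^KH_k\Big\|,\qquad F(s)=\frac{\langle g,Z_s-Z_\emptyset\rangle}{D}.$$

Thus $F$ is the change in a test logit, in units of the radius. Matrix norms are spectral norms. Replacing $\ell_k(Z)$ by $\ell_k(DZ)/(\lambda D^2)$ reduces to $\lambda=D=1$ without changing $\kappa$ or $F$.

**Adversary bounds.** Let $f$ be a nonconstant Boolean function on a subset of $\{0,1\}^n$. The *general adversary bound* $\mathrm{Adv}^\pm(f)$ is the minimum of $\max_x\|\alpha(x)\|\cdot\max_y\|\beta(y)\|$ over vectors with $n$ blocks that satisfy

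$$\sum_{i:\,x_i\ne y_i}\langle\alpha_i(x),\beta_i(y)\rangle=1\qquad\text{for all }x\in f^{-1}(1),\ y\in f^{-1}(0).\tag{1}$$

It satisfies $\mathrm{Adv}^\pm(f)=\Theta(Q(f))$ (Høyer et al., 2007; Reichardt, 2009; 2011). Replacing "$=1$" by "$\ge1$" defines the *positive adversary bound* $\mathrm{Adv}^+(f)$ (Ambainis, 2002; Špalek & Szegedy, 2006). In that case, the blocks may be taken to be nonnegative scalars. Both bounds are at least one.

## 3 Methods

We begin with real-valued responses. We then specialize to Boolean interactions, compare the two losses, and return to kernel surrogates.

### 3.1 Characterizing responses in the attribution space

Let $\mathcal S$ be a family of subsets that contains $\emptyset$ and $[K]$, and let $F:\mathcal S\to\mathbb R$ satisfy $F(\emptyset)=0$. Consider vectors $u(s),v(s)$ with one block per task, such that

$$u_k(s)=0\ \text{ for }k\notin s,\qquad v_k(s)=0\ \text{ for }k\in s.$$

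Only tasks in $s\setminus t$ contribute to $\langle u(s),v(t)\rangle$. The *cost* of these vectors is $\max_s\|u(s)\|\cdot\max_t\|v(t)\|$.

A *positive certificate* for $F$ consists of such vectors, with nonnegative scalar blocks, and a potential $E:\mathcal S\to[0,1]$ satisfying

$$(F(s)-F(t))^2+E(s)-E(t)\le2\langle u(s),v(t)\rangle\qquad\text{for all }s,t\in\mathcal S.\tag{2}$$

A *signed certificate* allows blocks of any finite dimension. It also includes vectors $g$ and $a(s)$ in a Euclidean unit ball, with $a(\emptyset)=0$ and $F(s)=\langle g,a(s)\rangle$, satisfying

$$\langle a(s),a(s)-a(t)\rangle=\langle u(s),v(t)\rangle\qquad\text{for all }s,t\in\mathcal S.\tag{3}$$

Let $A^+(F)$ and $A^\pm(F)$ be the infima of the costs of the two kinds of certificate. They are infinite if no certificate exists.

**Proposition 3.1.**

*(i) The response $F$ of any instance, restricted to $\mathcal S$, satisfies $A^+(F)\le\sqrt{2\kappa}$. For a least-squares instance, $A^\pm(F)\le\sqrt{2\kappa}$.*

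*(ii) Let $\epsilon\in(0,1)$. Every $F$ with $A^+(F)<\infty$ is within $\epsilon$, uniformly on $\mathcal S$, of the response of a softmax instance with*

$$\kappa=O\big((1+A^+(F)^2)\,\epsilon^{-4}\big).$$

*The same holds for least squares, with $A^\pm$ in place of $A^+$.*

The constants do not depend on $K$, $\mathcal S$ or $d$. In particular, softmax regression can imitate any smooth convex losses to accuracy $\epsilon$, at a cost of a factor $O(\epsilon^{-4})$ in $\kappa$.

In part (i), $E$ is twice the optimal objective value. The vector $u(s)$ records the residuals of the included tasks, and $v(t)$ records how far the model is from fitting the omitted ones. In part (ii), least squares is posed on the affine hull of the certificate, which requires the equality in (3). Softmax regression can approximate a maximum of affine functions, so the inequality (2) is enough. The proof is in Appendix A.1.

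Removing the limit on curvature gives an exact description.

**Corollary 3.2.** *Let $F$ be defined on all subsets, with $F(\emptyset)=0$. Then $F$ is a limit of softmax responses if and only if*

$$\sum_i(F(s_{i+1})-F(s_i))^2\le1\qquad\text{for every chain }s_0\subseteq s_1\subseteq\cdots.$$

*In that case, $\kappa=O(K^2\epsilon^{-4})$ suffices for accuracy $\epsilon$. Similarly, $F$ is a limit of least-squares responses if and only if $\sum_i|F(s_{i+1})-F(s_i)|\le1$ for every chain.*

For example, consider the function that equals $c>0$ on subsets of odd size and zero elsewhere. It is a limit of softmax responses exactly when $c\le K^{-1/2}$, and of least-squares responses exactly when $c\le K^{-1}$. See Appendix A.2 for the proof.

### 3.2 Boolean interactions and quantum query complexity

Corollary 3.2 limits oscillation when tasks are added. It places no such limit on exchanging tasks, as happens when subsets of a fixed size are sampled. To study exchanges, let $K=2n$ and label the tasks $(i,b)$, with $i\in[n]$ and $b\in\{0,1\}$. A string $x$ selects the *paired subset* $s_x=\{(i,x_i):i\in[n]\}$. An instance *expresses $f$ with gap $\gamma$* if

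$$F(s_x)-F(s_y)\ge\gamma\qquad\text{whenever }f(x)=1,\ f(y)=0.$$

**Proposition 3.3.** *Fix $\gamma\in(0,1)$. For every nonconstant, possibly partial, Boolean function $f$, the infimum of $\kappa$ over instances that express $f$ with gap $\gamma$ is*

$$\Theta\big(Q(f)^2\big)\ \text{ for least squares},\qquad\Theta\big(\mathrm{Adv}^+(f)^2\big)\ \text{ for softmax regression}.$$

*The second formula also holds for general convex instances. The constants depend only on $\gamma$, and the upper bounds hold with $\ell_0=0$.*

Both adversary bounds are $\Theta(\sqrt n)$ for AND and OR, and $\Theta(n)$ for XOR and majority. Synergy and redundancy among $n$ choices therefore cost $\kappa=\Theta(n)$, while XOR and majority cost $\Theta(n^2)$.

The positive adversary bound is not tight for quantum algorithms (Høyer et al., 2007). Proposition 3.3 identifies a resource for which it is tight. The proof is in Appendix A.3.

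### 3.3 Separating least squares from softmax regression

Since $Q(f)\le n$, least squares expresses every paired interaction with $\kappa=O(K^2)$. Without pairing, this fails even for interactions in which adding a task never hurts.

**Proposition 3.4.** *There are constants $c,C>0$ with the following property. For $\gamma\in(0,1)$ and $K\ge C/\gamma^2$, there is a monotone Boolean function $f$ on the subsets of $[K]$ such that:*

*(i) for every $\epsilon\in(0,1)$, a softmax instance with $\kappa=O(K^2\epsilon^{-4})$ has response within $\epsilon$ of $f$;*

*(ii) every least-squares instance with $\|Z_s-Z_t\|\ge\gamma D$ whenever $f(s)\ne f(t)$ has*

$$\kappa\ge c\,\gamma^4\,2^{c\gamma^2K}.$$

The hypothesis in (ii) concerns the trained parameters, so it covers every Lipschitz test metric. The dimension and the features are unrestricted. The scale $\gamma\asymp K^{-1/2}$ at which the bound disappears is also correct. Indeed, the losses $\ell_k(Z)=\frac12(Z_k-\sqrt{2/K})^2$, with $\lambda=D=1$, have $\kappa=2$ and separate all subsets by at least $(2K)^{-1/2}$.

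The proof, in Appendix A.4, constructs two families of subsets. No member of the first is contained in a member of the second, yet the average least-squares objective behaves as if inclusion held. Alternating these apparent inclusions with true ones forces the objective above its upper bound.

### 3.4 Learning kernel surrogate models

We now bound the number $m$ of independently sampled subsets that a surrogate needs. Error means expected squared error under the sampling distribution.

**Corollary 3.5.**

*(i) Sample uniformly from all subsets, or uniformly from the paired subsets. Let $\epsilon\in(0,1)$ and $r=\lceil\sqrt\kappa/\epsilon\rceil$. For every instance with condition number at most $\kappa$, kernel ridge regression with kernel $\exp(-|s\triangle t|/K)$ and a suitable penalty has error at most $4\epsilon$ once $m\ge192(4K)^r/\epsilon$.*

*(ii) There are constants $c,C>0$ such that the following holds under paired sampling, for $C\le\kappa\le K$ and $m\le K^{c\sqrt\kappa}$. For every fixed kernel $\mathsf k$, some least-squares instance with condition number at most $\kappa$ forces error at least $1/16$ on every predictor of the form $\sum_{i=1}^m\theta_i\mathsf k(s^{(i)},\cdot)$.*

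Thus, in this range, reaching error $1/20$ with the best fixed kernel takes $K^{\Theta(\sqrt\kappa)}$ paired subsets in the worst case. The kernel in (i) is the RBF kernel with the default bandwidth of Zhang et al. (2026). The proof is in Appendix A.5.

## 4 Related Work

The first related line of work analyzes surrogate models. Saunshi et al. (2023) identify the residual of a linear surrogate with the Fourier weight above degree one. Zhang et al. (2026) relate linear surrogates to influence functions through derivatives in the task weights. Our results determine which set functions training can generate, and derive Fourier decay from the training Hessian. The chain variation in Corollary 3.2, and its decomposition into monotone parts, are classical (Aumann & Shapley, 1974). Corollary 3.5(ii) uses the standard dimension argument against kernel methods (Kamath et al., 2020).

The second line connects linear algebra with quantum algorithms. The closest result is Reichardt's (2009) equality between span program witness size and $\mathrm{Adv}^\pm$. For Boolean functions, our least-squares construction is essentially a penalized form of his canonical span program. Harrow et al. (2009) encode quantum circuits in linear systems of controlled condition number. Orsucci & Dunjko (2021) give quantum solvers with $\sqrt\kappa$ dependence for structured positive definite systems. Equation (3) resembles the state-conversion constraints of Lee et al. (2011), and our use of a scaled-down $v$ parallels the catalysts of Belovs & Yolcu (2023). We add one-sided certificates for real-valued responses, their derivation from training with arbitrary convex losses, and a matching softmax construction. That construction smooths a maximum of affine functions, as in convex interpolation (Taylor et al., 2017).

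The third line proves lower bounds on the *size* of monotone span programs, using Razborov's (1990) rank measure (Robere et al., 2016; Pitassi & Robere, 2017; Jeffery, 2020). Proposition 3.4 adapts this strategy to conditioning at unlimited size. It uses the pattern matrix method (Sherstov, 2011), the dual solution for Tseitin constraints (Grigoriev, 2001), and the gadget of Göös & Pitassi (2014). Its chain of hard pairs resembles an argument of Amano & Maruoka (2005) for circuits with few negations.

Our results have several limitations. They concern convex estimators and worst-case features. The constructions can use very many classes or parameters, and the general softmax construction uses $\ell_0$. Effects are measured relative to $D$, which is most informative when the tasks can be fitted jointly with small loss. We do not claim that the factor $\epsilon^{-4}$ is optimal.

## 5 Conclusion

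We characterized the task interactions that regularized convex training can produce at a given condition number. On paired tasks, least squares is governed by quantum query complexity and softmax regression by the positive adversary bound. On unrestricted subsets, the two can differ exponentially. The same characterization identifies $\sqrt\kappa$ as the order of the exponent in the sample complexity of kernel surrogates. An open question is the corresponding characterization for binary logistic regression.

## References

- K. Amano and A. Maruoka. A superpolynomial lower bound for a circuit computing the clique function with at most (1/6) log log n negation gates. *SIAM J. Comput.*, 2005.
- A. Ambainis. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.*, 2002.
- R. Aumann and L. Shapley. *Values of Non-Atomic Games*. Princeton, 1974.
- A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.
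- B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.*, 1988.
- H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- M. Göös and T. Pitassi. Communication lower bounds via critical block sensitivity. *STOC*, 2014.
- D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theor. Comput. Sci.*, 2001.
- A. Harrow, A. Hassidim, and S. Lloyd. Quantum algorithm for linear systems of equations. *Phys. Rev. Lett.*, 2009.
- P. Høyer, T. Lee, and R. Špalek. Negative weights make adversaries stronger. *STOC*, 2007.
- A. Ilyas, S. M. Park, L. Engstrom, G. Leclerc, and A. Madry. Datamodels: Predicting predictions from training data. *ICML*, 2022.
- S. Jeffery. Span programs and quantum space complexity. *ITCS*, 2020.
- P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
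- P. W. Koh and P. Liang. Understanding black-box predictions via influence functions. *ICML*, 2017.
- T. Lee, R. Mittal, B. Reichardt, R. Špalek, and M. Szegedy. Quantum query complexity of state conversion. *FOCS*, 2011.
- D. Li, H. Nguyen, and H. R. Zhang. Identification of negative transfers in multitask learning using surrogate models. *TMLR*, 2023.
- D. Orsucci and V. Dunjko. On solving classes of positive-definite quantum linear systems with quadratically improved runtime in the condition number. *Quantum*, 2021.
- T. Pitassi and R. Robere. Strongly exponential lower bounds for monotone computation. *STOC*, 2017.
- A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. *Combinatorica*, 1990.
- B. Reichardt. Span programs and quantum query complexity. arXiv:0904.2759, 2009.
- B. Reichardt. Reflections for quantum query algorithms. *SODA*, 2011.
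- R. Robere, T. Pitassi, B. Rossman, and S. Cook. Exponential lower bounds for monotone span programs. *FOCS*, 2016.
- N. Saunshi, A. Gupta, M. Braverman, and S. Arora. Understanding influence functions and datamodels via harmonic analysis. *ICLR*, 2023.
- S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge, 2014.
- A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.
- R. Špalek and M. Szegedy. All quantum adversary methods are equivalent. *Theory of Computing*, 2006.
- A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.
- Z. Zhang, M. Duan, and H. R. Zhang. Efficient estimation of kernel surrogate models for task attribution. *ICLR*, 2026. arXiv:2602.03783.

## A Complete Proofs

### A.1 Proof of Proposition 3.1

**Part (i), convex losses.** Normalize to $\lambda=D=1$. Write $Z_*=Z_{[K]}$ and $\|h\|_k^2=h^\top H_kh$. Strong convexity and nonnegativity of the losses give

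$$\|Z_t-Z_*\|^2\le2\big(J_t(Z_*)-V(t)\big)\le2V([K])\le1.\tag{4}$$

For all real $\theta$, we have $0\le\ell_k(Z)+\theta\langle\nabla\ell_k(Z),h\rangle+\theta^2\|h\|_k^2/2$. Hence

$$|\langle\nabla\ell_k(Z),h\rangle|\le\sqrt{2\ell_k(Z)}\,\|h\|_k.\tag{5}$$

Set $E=2V$, and define

$$u_k(s)=\sqrt{2\ell_k(Z_s)+\ell_k(Z_*)}\quad(k\in s),\qquad v_k(t)=\sqrt{\|Z_t-Z_*\|_k^2+\ell_k(Z_*)}\quad(k\notin t).$$

Then $\|u(s)\|^2\le3/2$, and (4) gives $\|v(t)\|^2\le(\kappa-1)+1/2$. The cost is therefore at most $\sqrt{2\kappa}$.

To verify (2), let $\tau_k$ be the tangent affine function of $\ell_k$ at $Z_s$. The function $J_{s\cap t}+\sum_{k\in s\setminus t}\tau_k$ is $1$-strongly convex. At $Z_s$, it has value $V(s)$ and gradient zero. Evaluating it at $Z_t$, and using $J_{s\cap t}(Z_t)\le V(t)$, gives

$$\tfrac12\|Z_s-Z_t\|^2+V(s)-V(t)\le\sum_{k\in s\setminus t}\tau_k(Z_t).$$

By convexity, (5) and Cauchy–Schwarz,

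$$\begin{aligned}\tau_k(Z_t)&=\tau_k(Z_*)+\langle\nabla\ell_k(Z_s),Z_t-Z_*\rangle\\&\le\ell_k(Z_*)+\sqrt{2\ell_k(Z_s)}\,\|Z_t-Z_*\|_k\ \le\ u_k(s)v_k(t).\end{aligned}$$

Since $|F(s)-F(t)|\le\|Z_s-Z_t\|$, this proves (2).

**Part (i), least squares.** Let $r_k(s)=y_k-X_kZ_s$. Let $b(s)$ be the vector with first block $Z_s$, followed by blocks $r_k(s)$ for $k\in s\cup\{0\}$ and zero blocks for the other tasks. Then $\|b(s)\|^2=2V(s)\le1$. The normal equations $Z_s=\sum_{k\in s\cup\{0\}}X_k^\top r_k(s)$ imply

$$\langle Z_s,Z_s-Z_t\rangle+\sum_{k\in s\cup\{0\}}\langle r_k(s),r_k(s)-r_k(t)\rangle=0.$$

Therefore

$$\langle b(s),b(s)-b(t)\rangle=\sum_{k\in s\setminus t}\langle r_k(s),r_k(t)\rangle.$$

Taking $s=\emptyset$ shows that $a(t)=b(t)-b(\emptyset)$ is orthogonal to $b(\emptyset)$. Thus $\|a(t)\|\le1$, and (3) holds with $u_k(s)=r_k(s)$ for $k\in s$ and $v_k(t)=r_k(t)$ for $k\notin t$. Padding $g$ with zeros gives $F(s)=\langle g,a(s)\rangle$.

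For the cost, $\|u(s)\|\le1$. Since $J_{[K]}$ is $\kappa$-smooth, (4) gives

$$\|v(t)\|^2\le2J_{[K]}(Z_t)\le1+\kappa\le2\kappa.$$

For later use, this certificate also satisfies

$$\|a(s)-a(t)\|\ge\|Z_s-Z_t\|.\tag{6}$$

**Part (ii), common setup.** Fix a certificate of cost at most $A$, where $A\ge1$. Put

$$\eta=\epsilon/3,\qquad L=3A^2/\eta^4.$$

Rescale $u$ and $v$ reciprocally so that $\|v(s)\|\le\eta$ and $\|u(s)\|\le A/\eta$ for all $s$. Completing squares gives, for every block vector $z$,

$$L\sum_{k\in s}\|z_k\|^2-2\langle u(s),z\rangle\ge-\|u(s)\|^2/L\ge-\eta^2/3.\tag{7}$$

**Part (ii), least squares.** Let $\mathcal A$ be the affine hull of the points $p(t)=(a(t),v(t))$, for $t\in\mathcal S$. Let $(w_s,z_s)$ minimize

$$\Phi_s(w,z)=\|w\|^2+\|z\|^2+L\sum_{k\in s}\|z_k\|^2$$

over $\mathcal A$. By (3), the identity $\langle a(s),w\rangle+\langle u(s),z\rangle=\|a(s)\|^2$ holds at every $p(t)$, and hence on $\mathcal A$. Consequently, on $\mathcal A$,

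$$\|w\|^2=\|w-a(s)\|^2+\|a(s)\|^2-2\langle u(s),z\rangle.$$

By (7), $\Phi_s(w,z)\ge\|w-a(s)\|^2+\|a(s)\|^2-\eta^2$ there. On the other hand,

$$\Phi_s(p(s))=\|a(s)\|^2+\|v(s)\|^2\le\|a(s)\|^2+\eta^2.$$

Hence $\|w_s-a(s)\|\le\sqrt2\eta$ for every $s\in\mathcal S$. It follows that $\langle g,w_s-w_\emptyset\rangle$ is within $2\sqrt2\eta<\epsilon$ of $F(s)$.

To obtain an instance, parametrize $\mathcal A$ as $p_0+UZ$, where $p_0$ is its point of least norm and $U$ is a linear isometry. Let $\ell_0=0$, and let $\ell_k(Z)$ be $L/2$ times the squared norm of the block $z_k$ of $p_0+UZ$. With $\lambda=1$, we have $2J_s=\Phi_s-\|p_0\|^2$. The blocks are orthogonal, so $\kappa\le1+L$. Since $v([K])=0$, we have $2V([K])\le1$ and may take $D=1$. The test direction is $U^\top(g,0)$.

**Part (ii), convex losses.** Taking $s=\emptyset$ in (2) gives $F(t)^2\le E(t)-E(\emptyset)$. Thus $|F|\le1$, and we may subtract a constant to assume $E(\emptyset)=0$. For $(w,z)\in\mathbb R\times\mathbb R^K$, define

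$$\psi(w,z)=\max_{t\in\mathcal S}\Big\{\tfrac12\big(E(t)+F(t)^2\big)-F(t)w-\langle u(t),z\rangle\Big\}.$$

The term $t=\emptyset$ shows that $\psi\ge0$. The Lipschitz constant $B$ of $\psi$ satisfies $B^2\le2A^2/\eta^2$. With $Z=(w,z)$ and $\lambda=1$, set

$$\ell_0(Z)=\min_{\|Y\|\le2}\Big\{\psi(Y)+\frac L2\|Z-Y\|^2\Big\},\qquad\ell_k(Z)=\frac L2z_k^2.$$

The loss $\ell_0$ is a Moreau envelope, so it is convex and $L$-smooth. It is nonnegative. It is at least $\psi-B^2/(2L)$ everywhere, and at most $\psi$ on the ball of radius two.

Keeping the term $t=s$ in $\psi$ and applying (7), we obtain

$$2J_s(w,z)\ge E(s)+(w-F(s))^2-\eta^2.$$

The point $p(s)=(F(s),v(s))$ has norm less than two. By (2),

$$F(s)^2+2\psi(p(s))=\max_t\big\{E(t)+(F(t)-F(s))^2-2\langle u(t),v(s)\rangle\big\}\le E(s).\tag{8}$$

Therefore $2J_s(p(s))\le E(s)+\|v(s)\|^2$. As before, $|w_s-F(s)|\le\sqrt2\eta$, and $D=1$ is admissible. The response in the direction of $w$ is within $2\sqrt2\eta<\epsilon$ of $F$.

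It remains to replace these losses by cross-entropy losses while keeping a global Hessian bound.

**Lemma A.1.** *Let $\ell:\mathbb R^d\to\mathbb R$ be convex and $L$-smooth, with a convex conjugate $\ell^*$ that is finite everywhere. Fix a bounded set. There are functions $\ell^{(N)}$ that converge uniformly on that set to $\ell-\min\ell$, such that $N\ell^{(N)}$ is a cross-entropy loss with affine logits. For large $N$, $\nabla^2\ell^{(N)}\preceq2LI$ on all of $\mathbb R^d$.*

*Proof.* Choose a cube $\mathcal C=[-R,R)^d$, with $R$ an integer, that contains the gradients of $\ell$ on the given set. Tile it by cubes of side $N^{-2}$, and let $\Lambda$ be the set of their lower corners. Use $\Lambda$ as the set of classes, with label $0$ and logits $N(\langle a,Z\rangle-\ell^*(a))$. This gives

$$\ell^{(N)}(Z)=\frac1N\log\sum_{a\in\Lambda}e^{N(\langle a,Z\rangle-\ell^*(a))}+\ell^*(0).$$

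We have $\ell(Z)=\max_a\{\langle a,Z\rangle-\ell^*(a)\}$, attained at $a=\nabla\ell(Z)$, and $\ell^*(0)=-\min\ell$. Moreover, $\ell^*$ is Lipschitz on $\mathcal C$ and $\log|\Lambda|=O(\log N)$. Uniform convergence follows.

The Hessian is $N\operatorname{Cov}_\pi(a)$, where $\pi$ is the softmax distribution on $\Lambda$. Let $\nu$ be the density on $\mathcal C$ proportional to $e^{N(\langle b,Z\rangle-\ell^*(b))}$. A density on a convex set whose negative logarithm is $\rho$-strongly convex has covariance at most $I/\rho$ (Brascamp & Lieb, 1976). Since $\ell^*$ is $1/L$-strongly convex, $\operatorname{Cov}_\nu(b)\preceq(L/N)I$.

Let $\pi'$ be the law of the lower corner of the cell containing $b\sim\nu$. Then

$$\pi'(a)\propto e^{N\langle a,Z\rangle}\int_{[0,N^{-2})^d}e^{N\langle\xi,Z\rangle}e^{-N\ell^*(a+\xi)}\,d\xi.$$

The function $N\ell^*$ varies by $O(1/N)$ on each cell, and $\int e^{N\langle\xi,Z\rangle}d\xi$ does not depend on $a$. Hence $\pi\le e^{O(1/N)}\pi'$, uniformly over all $Z\in\mathbb R^d$. For a unit vector $h$,

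$$\operatorname{Var}_\pi\langle h,a\rangle\le e^{O(1/N)}\,\mathbb E_{\pi'}\langle h,a-\mathbb E_\nu b\rangle^2\le e^{O(1/N)}\big(\sqrt{L/N}+\sqrt d\,N^{-2}\big)^2.$$

This is at most $2L/N$ for large $N$. ∎

Apply the lemma to $\ell_0$, and to each $\ell_k$ as a function of the single variable $z_k$, on the ball of radius two. The conjugate of $\ell_0$ is finite because $Y$ ranges over a compact set. We may take $H_0=2LI$ and $H_k=2Le_ke_k^\top$, where $e_k$ is the direction of $z_k$. Thus $\kappa\le1+4L$.

The new minimum values are at most $1/2+o(1)$. So the new minimizers lie in the ball of radius two, and $D=1+o(1)$ is admissible. On that ball, the new objectives converge uniformly to the old ones, up to an additive constant. By strong convexity, their minimizers converge too. For large $N$, the response is therefore within $\epsilon$ of $F$. Multiplying every objective by $N$ gives a softmax instance with $\lambda=N$, and with the same response and condition number. ∎

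### A.2 Proof of Corollary 3.2

**Softmax regression.** For $s\subseteq t$, inequality (2) reads $(F(s)-F(t))^2\le E(t)-E(s)$. Summing along a chain proves necessity, and the condition is preserved under limits.

Conversely, let $E(s)$ be the largest sum of squared increments along a chain ending at $s$. Then $E\in[0,1]$, and (2) holds for $s\subseteq t$. For all other pairs, its left side is at most five, since $|F|\le1$. Setting every permitted block of $u$ and $v$ to $\sqrt3$ gives a certificate of cost $3K$. Apply Proposition 3.1(ii).

**Least squares.** Along a chain, (3) gives $\langle a(s_i),a(s_j)\rangle=\|a(s_i)\|^2$ for $i\le j$. The increments of $a$ are therefore orthogonal, and their squared norms sum to at most one. Every signed sum of the increments has norm at most one. Taking inner products with $g$ proves necessity.

Conversely, let $T(s)$ be the largest sum of absolute increments along a chain ending at $s$. The functions $(T\pm F)/2$ are nondecreasing and vanish at $\emptyset$. Their values at $[K]$ sum to at most one. Decomposing them into level sets gives $F=\sum_jc_jf_j$, where $\sum_j|c_j|\le1$ and each $f_j$ is monotone and Boolean with $f_j(\emptyset)=0$. Put

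$$a(s)=\big(\sqrt{|c_j|}\,f_j(s)\big)_j,\qquad g=\big(\operatorname{sign}(c_j)\sqrt{|c_j|}\big)_j.$$

The left side of (3) vanishes when $s\subseteq t$. Give every other pair $(s,t)$ its own coordinate in some block $k\in s\setminus t$. In that coordinate, let $u(s)$ equal the left side of (3), let $v(t)$ equal one, and let all other vectors vanish. This is a signed certificate, so Proposition 3.1(ii) applies. ∎

### A.3 Proof of Proposition 3.3

**Lower bounds.** Take a certificate from Proposition 3.1(i). Rescale it so that $\|u(s)\|^2,\|v(s)\|^2\le A=\sqrt{2\kappa}$ for all $s$. Let $\alpha_i(x)$ be the restriction of $u(s_x)+v(s_x)$ to the blocks $(i,0)$ and $(i,1)$. Then $\|\alpha(x)\|^2\le2A$, and

$$M(x,y):=\sum_{i:\,x_i\ne y_i}\langle\alpha_i(x),\alpha_i(y)\rangle=\langle u(s_x),v(s_y)\rangle+\langle u(s_y),v(s_x)\rangle.$$

For a positive certificate, adding (2) in both orders gives

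$$(F(s_x)-F(s_y))^2\le M(x,y).\tag{9}$$

The vectors $\alpha/\gamma$ therefore show that $\mathrm{Adv}^+(f)\le2A/\gamma^2$.

For a signed certificate, write $a_x=a(s_x)$. Adding (3) in both orders gives $M(x,y)=\|a_x-a_y\|^2$. To reach the equality in (1), we factor $1/M$. Normalize $g$ to unit length, which preserves the gap condition. Choose $\theta$ such that

$$p_x=\langle g,a_x\rangle-\gamma-\theta\ge0\ \text{ on }f^{-1}(1),\qquad q_y=\theta-\langle g,a_y\rangle\ge0\ \text{ on }f^{-1}(0).$$

For such $x$ and $y$,

$$M(x,y)=\gamma^2+2\gamma(p_x+q_y)+\|a_x-\gamma g-a_y\|^2,$$

and hence

$$\frac1{M(x,y)}=\int_0^\infty e^{-\tau\gamma^2}e^{-2\tau\gamma p_x}e^{-2\tau\gamma q_y}e^{-\tau\|a_x-\gamma g-a_y\|^2}\,d\tau.$$

The last factor is a Gaussian kernel, so it is an inner product of unit vectors indexed by $x$ and by $y$. The two middle factors lie in $[0,1]$. Thus $1/M(x,y)=\langle\xi(x),\zeta(y)\rangle$, with $\|\xi(x)\|^2,\|\zeta(y)\|^2\le\gamma^{-2}$. The blocks $\alpha_i(x)\otimes\xi(x)$ and $\alpha_i(y)\otimes\zeta(y)$ satisfy (1), so $\mathrm{Adv}^\pm(f)\le2A/\gamma^2$.

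In both cases, $\kappa\ge\gamma^4\mathrm{Adv}(f)^2/8$ for the corresponding adversary bound.

**Upper bounds.** Take optimal vectors $\alpha,\beta$ for the relevant adversary bound. Let $\mathcal S$ consist of $\emptyset$, $[K]$, and the sets $s_x$ with $x$ in the domain of $f$. Put $F(s_x)=f(x)$, $F(\emptyset)=0$ and $F([K])=1$.

For $f(x)=1$, place $\alpha_i(x)$ in block $(i,x_i)$ of $u(s_x)$. For $f(y)=0$, place $\beta_i(y)$ in block $(i,1-y_i)$ of $v(s_y)$. Let $u([K])$ and $v(\emptyset)$ copy one of these $u$-vectors and one of these $v$-vectors, respectively. Set everything else to zero.

Then $\langle u(s),v(t)\rangle$ equals $F(s)(1-F(t))$ in the signed case, and is at least this value in the positive case. So (3) holds with $a=F$ and $g=1$, or (2) holds with $E=F$. The cost is $\mathrm{Adv}(f)$. Proposition 3.1(ii) gives a response within $\epsilon$ of $f$, with

$$\kappa=O(\mathrm{Adv}(f)^2\epsilon^{-4}).\tag{10}$$

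Take $\epsilon=(1-\gamma)/2$.

The least-squares construction has $\ell_0=0$. In the softmax construction, move $\ell_0$ into both tasks of the first pair. This preserves the objectives on paired subsets and at most doubles $\kappa$. Since $E=F^2$, equation (8) gives $\ell_0(p([K]))=0$ before the approximation in Lemma A.1. Thus $D=1+o(1)$ remains admissible, and the gap is at least $\gamma$ for large $N$. ∎

### A.4 Proof of Proposition 3.4

**Two families of subsets.** There is $h>0$ such that, for every large even $n$, some $3$-regular graph on $n$ vertices satisfies $|\partial U|\ge h|U|$ whenever $|U|\le n/2$ (Bollobás, 1988). Here $\partial U$ is the set of edges leaving $U$. Fix such a graph, with edge set $\mathcal E$. It is connected, so $\partial U=\partial U'$ only if $U'$ is $U$ or its complement. Fix vertex signs $b_j\in\{\pm1\}$ whose product is $-1$.

Define a matrix $G$ on $\mathbb Z_4\times\mathbb Z_4$ by $G(i,i')=1$ if $i+i'\in\{0,1\}$ modulo four, and $G(i,i')=-1$ otherwise. It is symmetric and has zero row sums. Up to a row permutation, it is the circulant with first row $(1,1,-1,-1)$, so $\|G\|=2\sqrt2$.

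Let $\Omega=\mathbb Z_4^{\mathcal E}$. For $x,y\in\Omega$, call vertex $j$ *violated* if

$$b_j\prod_{e\ni j}G(x_e,y_e)=-1.$$

The product of the left sides over all vertices is $-1$, so some vertex is always violated.

Introduce $64n$ tasks $(j,\sigma)$, where $\sigma$ assigns values in $\mathbb Z_4$ to the three edges at $j$. In this proof, let

$$s_x=\{(j,x|_{\partial\{j\}}):j\text{ a vertex}\},\qquad t_y=\{(j,\sigma):j\text{ is not violated by }(\sigma,y)\}.$$

The elements of $s_x\setminus t_y$ correspond to the violated vertices. In particular, $s_x\not\subseteq t_y$ for all $x,y$.

**A test matrix.** For $S\subseteq\mathcal E$, let $M_S(x,y)=|\Omega|^{-1}\prod_{e\in S}G(x_e,y_e)$. This is a tensor product, with factor $G/4$ on the edges of $S$ and the averaging matrix on the other edges. These symmetric matrices satisfy $M_SM_{S'}=0$ for $S\ne S'$. Therefore

$$\Big\|\sum_Sc_SM_S\Big\|=\max_S|c_S|\,2^{-|S|/2}.\tag{11}$$

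Put $q=n/2-1$ and $\theta=2^{-hq/2}$, and define

$$T_U=\Big(\prod_{j\in U}b_j\Big)M_{\partial U},\qquad\Gamma=\sum_{|U|\le q}T_U.$$

The boundaries in this sum are distinct, so $\|\Gamma\|=1$. Only $U=\emptyset$ contributes to the row sums, and they all equal one.

Multiplying $\Gamma$ entrywise by the indicator that $j$ is violated gives

$$\frac12\sum_{|U|\le q}\big(T_U-T_{U\triangle\{j\}}\big)=\frac12\sum_{|U|=q,\ j\notin U}\big(T_U-T_{U\cup\{j\}}\big).$$

No two vertex sets on the right are equal or complementary, and each has at least $hq$ boundary edges. By (11), this matrix has norm at most $\theta$.

For a task $k=(j,\sigma)$, let $\Gamma_k(x,y)=\Gamma(x,y)\mathbf 1[k\in s_x\setminus t_y]$. It is obtained from the preceding matrix by setting some rows to zero. Hence $\|\Gamma_k\|\le\theta$.

**Apparent inclusion.** Consider a signed certificate of cost at most $A$ on all subsets of a larger collection of tasks. Fix a set $R$ of tasks outside these $64n$. For uniform $x,y\in\Omega$, put

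$$e_1=\mathbb E\|a(R\cup s_x)\|^2,\qquad e_0=\mathbb E\|a(R\cup t_y)\|^2.$$

Multiply (3) for the pair $(R\cup s_x,R\cup t_y)$ by $\Gamma(x,y)/|\Omega|$, and sum over $x,y$. The row sums and the norm bounds give

$$e_1\le\sqrt{e_1e_0}+\theta\sum_k\sqrt{\mathbb E\|u_k(R\cup s_x)\|^2\;\mathbb E\|v_k(R\cup t_y)\|^2}\le\frac{e_1+e_0}2+\theta A.$$

Thus

$$e_0\ge e_1-2\theta A.\tag{12}$$

**The function.** Let $r=\lceil2/\gamma^2\rceil$, and let $n$ be the largest even integer with $r(64n+1)\le K$. If $C$ is large enough, the graph exists and $q=\Omega(\gamma^2K)$. Use $r$ disjoint copies of the $64n$ tasks, together with $r$ counter tasks $c_1,\dots,c_r$. The function will ignore any remaining tasks.

Choose $x^j,y^j$ independently and uniformly for each copy $j$. For $0\le i\le r$, let $R_i$ consist of $t_{y^j}$ in the copies $j\le i$ and $s_{x^j}$ in the copies $j>i$. Define

$$N_i=R_i\cup\{c_1,\dots,c_i\}\quad(0\le i\le r),\qquad P_i=N_i\cup\{c_{i+1}\}\quad(0\le i<r).$$

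No possible value of $P_i$ is contained in a possible value of $N_j$. If $j\le i$, the counter $c_{i+1}$ prevents inclusion. If $j>i$, copy $i+1$ prevents it.

Let $f(s)=1$ exactly when $s$ contains a possible value of some $P_i$. Then $f$ is monotone, $f(P_i)=1$, and $f(N_i)=f(\emptyset)=0$. Corollary 3.2 gives part (i).

For part (ii), normalize the instance and take its signed certificate from Appendix A.1, with $A=\sqrt{2\kappa}$. Since $N_i\subseteq P_i$, equations (3) and (6) give

$$\|a(P_i)\|^2-\|a(N_i)\|^2=\|a(P_i)-a(N_i)\|^2\ge\gamma^2.$$

The sets $P_i$ and $N_{i+1}$ differ only in copy $i+1$. Conditioning on the other copies and applying (12) gives

$$\mathbb E\|a(N_{i+1})\|^2\ge\mathbb E\|a(P_i)\|^2-2\theta A.$$

Summing over $i$ yields $1\ge r(\gamma^2-2\theta A)$. Hence $\theta A\ge\gamma^2/4$, which means $\kappa\ge\gamma^42^{hq}/32$. ∎

### A.5 Proof of Corollary 3.5

Both sampling distributions are uniform on a Boolean cube, of dimension $n=K$ or $n=K/2$. Expand $F=\sum_S\widehat F(S)\chi_S$ in the parity basis of this cube.

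**Part (i).** Take a positive certificate of cost at most $A=\sqrt{2\kappa}$. Let $\Delta_iF$ be the change in $F$ when coordinate $i$ is flipped. For unrestricted subsets, adding (2) in both orders gives

$$(\Delta_iF)^2\le u_i(s\cup\{i\})\,v_i(s\setminus\{i\}).$$

We have $\mathbb E\,u_i(s\cup\{i\})^2=2\,\mathbb E\,u_i(s)^2$, and likewise for $v_i$. Cauchy–Schwarz gives $\sum_i\mathbb E(\Delta_iF)^2\le2A$. For paired subsets, (9) gives the same bound, since the sum is at most $\mathbb E\|\alpha(x)\|^2$. In both cases,

$$\sum_S|S|\,\widehat F(S)^2=\frac14\sum_i\mathbb E(\Delta_iF)^2\le\sqrt\kappa.$$

Thus the truncation $F_{\le r}$ of $F$ to degree $r$ has error at most $\epsilon$.

With $\rho=e^{-1/n}$, the kernel equals

$$\sum_S\Big(\frac{1+\rho}2\Big)^{n-|S|}\Big(\frac{1-\rho}2\Big)^{|S|}\chi_S(x)\chi_S(y).$$

The coefficient of $S$ is at least $e^{-1/2}(4K)^{-|S|}$. Since $|F|\le1$, the squared norm of $F_{\le r}$ in the kernel's Hilbert space is at most $2(4K)^r$.

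We use Corollary 13.10 of Shalev-Shwartz & Ben-David (2014). Consider a nonnegative, convex, $\beta$-smooth loss, and minimize its empirical mean plus $\mu\|w\|^2$, where $\mu\ge2\beta/m$. The expected risk is then at most

$$\Big(1+\frac{48\beta}{\mu m}\Big)\inf_w\big\{\operatorname{risk}(w)+\mu\|w\|^2\big\}.$$

Here $\beta=2$. Take $\mu=\epsilon/(2(4K)^r)$ and compare with $F_{\le r}$. For $m\ge96/\mu$, the bound is at most $4\epsilon$.

**Part (ii).** Parity on $p$ bits has $\mathrm{Adv}^\pm=O(p)$. By (10), there is a constant $c'\in(0,1)$ such that, for $p=\lfloor c'\sqrt\kappa\rfloor$ and $C$ large, the following holds. For every $S\subseteq[n]$ of size $p$, some least-squares instance with condition number at most $\kappa$ has a response $F_S$ within $1/8$ of $(1-\chi_S)/2$. Tasks in pairs outside $S$ have zero loss.

Since $p\le\sqrt K$, we have $\binom np\ge(\sqrt K/2)^p$. For suitable $c$ and $C$, the hypothesis on $m$ therefore gives $m+1\le\binom np/4$.

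Condition on the sampled subsets. Let $\delta_S\in[0,1]$ be the $L^2$ distance from $\chi_S$ to the span of the constant function and the $m$ functions $\mathsf k(s^{(i)},\cdot)$. This span does not depend on $S$. By Bessel's inequality, the average of $\delta_S^2$ over $S$ is at least $3/4$, and so is the average of $\delta_S$.

Every permitted predictor is at distance at least $\delta_S/2-1/8$ from $F_S$. Averaging over the samples shows that, for some fixed $S$, the expected distance from $F_S$ to the best permitted predictor is at least $1/4$. By Jensen's inequality, the expected squared distance is at least $1/16$. ∎
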